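# The tensor-train SVD by deletion of slices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Oseledets's error bound for the TT-SVD algorithm. If the $k$th unfolding of a real or complex $d$-dimensional tensor lies within Frobenius distance $\varepsilon_k$ of a matrix of rank at most $r_k$, then TT-SVD with these rank bounds has, in exact arithmetic, error at most $(\varepsilon_1^2+\dots+\varepsilon_{d-1}^2)^{1/2}$. The proof rests on one observation: in the basis of left singular vectors, a step of the algorithm only deletes entries. The errors of different steps then sit on different entries, and the hypothesis passes to the next step by taking submatrices. The exact decomposition theorem is the case $\varepsilon_k=0$. An example shows that the bound is attained for every $d$.

**Key words.** tensors, TT-format, SVD, unfolding matrices, low-rank approximation

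**AMS subject classifications.** 15A23, 15A69, 65F99

## 1. Introduction

An array with $d$ indices has exponentially many entries, so for large $d$ it has to be stored in a compressed form. One of the most widely used forms is the *tensor train* (TT) format [8],

$$A(i_1,\dots,i_d)=G_1(i_1)G_2(i_2)\cdots G_d(i_d),\qquad 1\le i_k\le n_k. \tag{1.1}$$

The *core* $G_k$ is a family of $r_{k-1}\times r_k$ matrices, with $r_0=r_d=1$, and $r_1,\dots,r_{d-1}$ are the *TT-ranks*. The format is useful because two questions about it reduce to questions about matrices:

- Which TT-ranks suffice to represent a given tensor exactly?
- How large is the error when the cores are computed by successive truncated SVDs, that is, by the *TT-SVD algorithm*?

Oseledets answers them in [8, Theorems 2.1 and 2.2], quoting the second result from his work with Tyrtyshnikov [9]. The second answer contains the first, and we regard it as the main theorem.

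The proof in [8] is an induction on $d$. Each step splits the error by an orthogonality relation of the SVD. It then uses the fact, stated there without details, that the reduced tensor is no harder to approximate than the original one. The other standard approach, developed for hierarchical formats [5, 6], uses products of orthogonal projectors; see [2] for a recent application to sequential rounding. Bounds of the same type are also known for approximations built from the singular vectors of the original unfoldings [1, 11, 13]. These approximations generally differ from the output of TT-SVD.

We keep the induction of [8] and simplify its step by a change of basis, after which the reduced tensor is just a part of the given one. Two earlier ideas are combined here. Recursion on a subtensor comes from TT-cross interpolation [9] (see also [10, section 4]), where the subtensor is chosen among the original entries and the SVD bound is not obtained. Reading SVD truncation as the deletion of slices of a rotated tensor comes from the higher-order SVD [3], whose sequential version is studied in [12]. We have not seen the TT-SVD bound proved in this way. The bound itself is not new, and for the exact case alone we claim no gain over the subtensor argument of [9] or Nisan's row-space argument [7].

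## 2. Deletion of slices and compression to the TT-format

The $k$th *unfolding* of a tensor $\mathbf A$ is the matrix

$$A_k(i_1,\dots,i_k;\,i_{k+1},\dots,i_d)=A(i_1,\dots,i_d),\qquad k=1,\dots,d-1.$$

The rows of $A_1$ are called the *slices* of $\mathbf A$. All norms are Frobenius norms. Empty arrays are allowed, so zero ranks need no separate treatment. We use two operations.

- *Deletion* removes some of the slices. It removes from each $A_k$ the rows with the corresponding values of $i_1$.
- *Rotation* by an orthogonal matrix $Q$ replaces $A_1$ by $Q^\top A_1$. It multiplies each $A_k$ on the left by an orthogonal matrix, namely the block diagonal matrix with one block $Q^\top$ for each $(i_2,\dots,i_k)$.

A tensor $\mathbf C$ of size $s\times n_2\times\dots\times n_d$ can be *merged* into a $(d-1)$-dimensional tensor by treating its first two indices $(\alpha,i_2)$ as one. The unfoldings of the merged tensor are $C_2,\dots,C_{d-1}$. If the merged tensor is a train $H(\alpha i_2)G_3(i_3)\cdots G_d(i_d)$ and $U$ is an $n_1\times s$ matrix, then

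$$\sum_{\alpha=1}^s U(i_1,\alpha)\,C(\alpha,i_2,\dots,i_d)=G_1(i_1)G_2(i_2)\cdots G_d(i_d), \tag{2.1}$$

where $G_1(i_1)$ is row $i_1$ of $U$, and row $\alpha$ of $G_2(i_2)$ is $H(\alpha i_2)$. So the tensor with first unfolding $UC_1$ is a train whose TT-ranks are $s$ followed by those of the merged $\mathbf C$.

We start with the exact case. The argument is the one from TT-cross interpolation, and it is the model for the main proof.

**Theorem 2.1** (see [8, 9]). *Let $\mathbf A$ be a tensor over any field with $\operatorname{rank}A_k\le r_k$ for $k=1,\dots,d-1$. Then $\mathbf A$ has a representation (1.1) with TT-ranks at most $r_k$.*

*Proof.* For $d=1$ there is nothing to prove. Otherwise choose $s\le r_1$ slices that span all the slices, and delete the rest. The remaining tensor $\mathbf C$ satisfies $A_1=UC_1$ for some $U$. Each $C_k$ is a submatrix of $A_k$, so it has rank at most $r_k$. Apply induction to the merged $\mathbf C$ and use (2.1). ∎

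Conversely, cutting the product (1.1) after its $k$th factor shows that $\operatorname{rank}A_k\le r_k$. Cores can always be padded with zeros, so it makes no difference whether we require sizes at most $r_k$ or exactly $r_k$.

Now let $\mathbf A$ be real. (For complex tensors, use unitary matrices and conjugate transposes throughout.) Suppose that its unfoldings are close to low-rank matrices:

$$A_k=R_k+E_k,\qquad \operatorname{rank}R_k\le r_k,\qquad \|E_k\|\le\varepsilon_k,\qquad k=1,\dots,d-1. \tag{2.2}$$

No relation between the different $R_k$ is assumed. Algorithm 1 is the TT-SVD of [8] with prescribed ranks, with its loop written as a recursion.

---

**Algorithm 1.** TT-SVD.

**Require:** Tensor $\mathbf A$, rank bounds $r_1,\dots,r_{d-1}$.

**Ensure:** Tensor $\mathbf B$ in the TT-format.

1. If $d=1$, return $\mathbf B=\mathbf A$.
2. Compute any SVD $A_1=Q\Sigma V^\top$, with $Q$ square and the singular values in nonincreasing order.
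3. Let $U$ consist of the first $s=\min(r_1,n_1)$ columns of $Q$. Define $\mathbf C$ by $C_1=U^\top A_1$.
4. Apply the algorithm to the merged $\mathbf C$ with bounds $r_2,\dots,r_{d-1}$. Call the result, with its first index split again, $\widehat{\mathbf C}$.
5. Return $\mathbf B$ with $B_1=U\widehat C_1$, its cores being given by (2.1).

---

In step 3 one may also drop columns that belong to zero singular values. The proof below is unaffected.

The only result we quote is the Eckart–Young theorem [4]: *if $M=Q\Sigma V^\top$ is an SVD as in step 2 and $D$ consists of the rows of $Q^\top M=\Sigma V^\top$ after the $r$th, then $\|D\|$ is the minimum of $\|M-R\|$ over all $R$ of rank at most $r$.*

**Theorem 2.2** (see [8, 9]). *If a real or complex tensor $\mathbf A$ satisfies (2.2), then the output $\mathbf B$ of Algorithm 1 has TT-ranks at most $r_k$, and*

$$\|\mathbf A-\mathbf B\|^2\le\sum_{k=1}^{d-1}\varepsilon_k^2. \tag{2.3}$$

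*Proof.* We use induction on $d$, the case $d=1$ being trivial. The ranks are bounded by (2.1). Rotate $\mathbf A$ and $\mathbf B$ by $Q$. Since $U$ consists of the first $s$ columns of $Q$, their slices become

$$Q^\top A_1=\begin{pmatrix}C_1\\ D\end{pmatrix},\qquad Q^\top B_1=\begin{pmatrix}\widehat C_1\\ 0\end{pmatrix},$$

and $\|D\|\le\varepsilon_1$ by the Eckart–Young theorem.

Thus $\mathbf C$ comes from $\mathbf A$ by a rotation and a deletion, so $C_k$ comes from $A_k$ by multiplying by an orthogonal matrix and removing rows. Do the same to $R_k$ and $E_k$. No rank or norm increases, so the merged $\mathbf C$ satisfies (2.2) for $k=2,\dots,d-1$. By induction,

$$\|\mathbf A-\mathbf B\|^2=\|D\|^2+\|\mathbf C-\widehat{\mathbf C}\|^2\le\varepsilon_1^2+\sum_{k=2}^{d-1}\varepsilon_k^2.\qquad ∎$$

Repeating the equality in the last line gives an exact formula:

$$\|\mathbf A-\mathbf B\|^2=\text{the sum of the squared moduli of all deleted entries.} \tag{2.4}$$

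The consequences drawn in [8] follow at once.

**Corollary 2.3.** *Let $\mathbf A$ be real or complex, and let $\mathbf B$ be the output of Algorithm 1. Every $\mathbf T$ with $\operatorname{rank}T_k\le r_k$ for all $k$ satisfies*

$$\|\mathbf A-\mathbf B\|\le\sqrt{d-1}\,\|\mathbf A-\mathbf T\|.$$

*In particular, $\mathbf T$ may be any sum of at most $\min_k r_k$ rank-one tensors. It may also be a best approximation to $\mathbf A$ with TT-ranks at most $r_k$, and such an approximation exists.*

*Proof.* Take $R_k=T_k$ in (2.2). A sum of $R$ rank-one tensors has unfoldings of rank at most $R$. By Theorem 2.1 and its converse, the trains with TT-ranks at most $r_k$ are exactly the tensors with $\operatorname{rank}T_k\le r_k$. This set is nonempty and is defined by the vanishing of minors. It is therefore closed and contains a point nearest to $\mathbf A$. ∎

The *$\delta$-rank* of a matrix is the least rank of a matrix within distance $\delta$ of it.

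**Corollary 2.4.** *Let $\mathbf A$ be real or complex and let $\delta\ge0$. At every level of Algorithm 1, take for $s$ the $\delta$-rank of the matrix decomposed in step 2. Then $\|\mathbf A-\mathbf B\|\le\sqrt{d-1}\,\delta$, and the $k$th TT-rank of $\mathbf B$ is at most the $\delta$-rank of $A_k$.*

*Proof.* Every deleted block has norm at most $\delta$ by the Eckart–Young theorem. Formula (2.4), which holds for any choice of $s$, gives the error bound. As in the proof of Theorem 2.2, rotation and deletion do not increase the distance from an unfolding to the matrices of rank at most a given number. Hence they do not increase its $\delta$-rank. ∎

*Remark.* The saving over the earlier proofs can be stated precisely. The projector proof for TT-SVD has to establish four facts:

1. The product of the first $k$ cores has orthonormal columns.
2. The matrix decomposed at the next step is the compression of an original unfolding by this product.
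3. The associated projectors are nested, so the successive errors are orthogonal.
4. Each of these errors is at most the corresponding $\varepsilon_k$.

The proof above needs none of the first three, and it obtains the fourth from submatrices. In comparison with [8], the splitting of the error through $U^\top(A_1-UC_1)=0$ is replaced by dividing a sum of squares into two groups of rows. The transfer of the rank condition, which takes up most of the proof of [8, Theorem 2.1], is replaced by the removal of rows.

## 3. Examples

### 3.1. Equality in the error bound

Let $a,b,c$ be the standard basis of $\mathbb R^3$. Given $\varepsilon_1,\dots,\varepsilon_{d-1}\ge0$, choose $t>\max_k\varepsilon_k$ and put

$$\mathbf A=t\sum_{j=1}^d a\otimes\dots\otimes\underbrace{b}_{j}\otimes\dots\otimes a+\sum_{k=1}^{d-1}\varepsilon_k\,a\otimes\dots\otimes\underbrace{c\otimes c}_{k,\;k+1}\otimes\dots\otimes a. \tag{3.1}$$

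Group the terms according to whether their factors other than $a$ lie to the left of the $k$th cut, to the right of it, or on both sides. This gives

$$A_k=x\,(a^{\otimes(d-k)})^\top+a^{\otimes k}\,y^\top+\varepsilon_k\,uv^\top,$$

where $\|x\|,\|y\|\ge t$ and $\|u\|=\|v\|=1$. The three left vectors have disjoint supports, and so do the three right vectors. Hence the distance from $A_k$ to the matrices of rank at most 2 is exactly $\varepsilon_k$.

Run Algorithm 1 with all $r_k=2$. We claim that before step $k$ the current tensor has the form (3.1) in dimension $d-k+1$, with coefficients $t$ and $\varepsilon_k,\dots,\varepsilon_{d-1}$, except that its first mode uses pairwise orthogonal vectors $a',b',c'$ of lengths $1,\sqrt k,1$.

This is true for $k=1$. If it is true for $k$, then by the same grouping the first unfolding has two singular values at least $t$, and its remaining part has norm $\varepsilon_k$. So the step deletes exactly the term containing $c'$. Write $a',b'$ also for the coordinates of these vectors in the retained basis. After merging, the first mode uses

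$$a'\otimes a,\qquad b'\otimes a+a'\otimes b,\qquad a'\otimes c,$$

which are pairwise orthogonal with lengths $1,\sqrt{k+1},1$. This proves the claim. By (2.4), equality holds in (2.3).

### 3.2. The computed ranks can be smaller than the $\delta$-ranks

Consider the $2\times2\times2$ tensor whose nonzero entries are $A(1,1,1)=2$ and $A(1,2,2)=A(2,1,2)=1$, and let $\delta=1$. Its slices are orthogonal, with norms $\sqrt5$ and $1$, so the second is deleted. What remains is $\operatorname{diag}(2,1)$, which has $\delta$-rank 1. But $A_2$ has singular values $2$ and $\sqrt2$, so its $\delta$-rank is 2.

The rank inequality in Corollary 2.4 can therefore be strict. The equality of ranks in the specification of [8, Algorithm 1] should be read as an upper bound.

## 4. Conclusion

The exact decomposition and the TT-SVD bound have the same reason: one passes to a subtensor, and the unfoldings of a subtensor are submatrices. In the exact case the deleted slices are linear combinations of those that are kept. In the approximate case a rotation first makes them as small as possible, and their squared norms add up to the squared error.
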